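\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{tikz}
\usetikzlibrary{shapes.geometric}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\renewcommand{\algorithmicrequire}{\textbf{Precondition:}}
\renewcommand{\algorithmicensure}{\textbf{Postcondition:}}

\newcommand{\OPT}{\ensuremath{\mathit{OPT}}}
\newcommand{\pebble}{\mathit{pebble}}
\newcommand{\target}{\mathit{target}}
\newcommand{\inarcs}{\mathit{in}}
\newcommand{\outarcs}{\mathit{out}}
\newcommand{\release}{\ensuremath{\mathit{release\_pebbles}}}

\begin{document}
\title{A Short Proof of Optimal Unlabeled Pebble Motion on Trees,
with an Application to Multi-Agent Path Finding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Unlabeled Pebble Motion on Trees (UPMT), $k$ interchangeable pebbles on an
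$n$-node tree must be brought to $k$ targets in as few moves as possible.
Calvi, Le Bodic, McGuire and Lam show that an optimal plan can be found in time
linear in the size of the tree plus the size of the plan. This paper gives a
shorter proof. We draw one arc for each unavoidable move, then release the
pebbles one by one, downstream first, and let each use up arcs until it is
stuck. One counting identity shows that it is then on a target and in nobody's
way. Run on the empty nodes, the same algorithm also gives their bounds for
unlabeled Multi-Agent Path Finding on trees: makespan at most $n-k$ and sum of
costs at most $k(n-k)$.
\end{abstract}

\section{Introduction}

An instance of Unlabeled Pebble Motion on Trees (UPMT) consists of a tree
$T=(V,E)$ on $n$ nodes and two sets $A,B\subseteq V$ of size $k$, which may
overlap. Each \emph{starting node} in $A$ holds one pebble, and the nodes of
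$B$ are the \emph{targets}. A \emph{move} $(u,v)$ takes the pebble on $u$ to an
empty neighbor $v$. A sequence of moves is a \emph{feasible plan} if it leaves
the pebbles on the targets, in any arrangement. We write \OPT{} for the least
number of moves in a feasible plan.

In unlabeled Multi-Agent Path Finding (MAPF), the pebbles are called
\emph{agents} and act simultaneously. In each timestep, every agent waits or
crosses an edge. Two agents may not occupy the same node, or cross the same
edge, at the same time, but one may enter a node that another is leaving. The
\emph{cost} of an agent is the time of its final arrival at its target. The
\emph{makespan} is the largest cost, and the \emph{sum of costs} is the total.

The main theorem of \citet{calvi2026}, first published by
\citet{lebodic2024}, states that an optimal UPMT plan can be computed in
$O(n\log n+\OPT\log n)$ time, where an elementary operation on an
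$O(\log n)$-bit number or node reference costs $O(\log n)$. This is linear in
the encoding size of the input and output. Their algorithm has three recursive
procedures, which clear occupied nodes and fetch missing pebbles as the need
arises. With a second algorithm and a longer analysis, they obtain in the same
time a MAPF plan on the tree with makespan at most $n-k$ and sum of costs at
most $k(n-k)$. From this they deduce $\OPT\le k(n-k)$.

This paper proves these results with one algorithm and one invariant. The
observation is that, if the pebbles are released in a suitable order, no node
ever has to be cleared and no pebble ever has to be fetched. Once that order is
fixed, the algorithm does not even check whether the node it enters is empty,
or whether the node where it stops is a target. Lemma~\ref{lem:feasible} shows
that both are automatic. The proofs use no outside results.

After discussing related work, we recall the lower bound on the plan length.
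We then give the algorithm that attains it, apply that algorithm to MAPF, and
conclude.

\section{Related Work}

\citet{lebodic2024} and \citet{calvi2026} are the closest work. The results
reproved here are theirs, and we keep their demand function and their lower
bound. The same edge counts give the earth mover's distance on a tree.
\citet{yamanaka2018} orient the edges by these counts to solve two-colored
token swapping on trees. Their linear-time algorithm returns the optimal length
without constructing the sequence.

\citet{calinescu2008} count a whole slide along a free path as one move. They
show that no pebble needs to slide twice, and minimize the number of slides on
a tree in linear time. To our recollection, their tree algorithm also directs
the edges by subtree counts. We claim neither this orientation nor the idea of
moving each pebble in a single trip.

\citet{yulavalle2012} show, on general graphs, that the paths of a
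minimum-distance assignment form an acyclic digraph. They repeatedly fill a
target that no other path needs, from a nearest starting node, in $O(kn^2)$
time overall. \citet{yu2012} schedules such paths by giving priority to the
agents furthest downstream, and exchanges targets when an agent would block
another. Our release order is in the same spirit, but we compute no assignment
and exchange no targets. Following arcs until none is left is the usual way to
decompose a flow into paths \citep{ford1962}.

\citet{abdulsater2026} give an algorithm linear in the input and output for a
harder problem on trees, in which the pebbles must remain an independent set.
They start from the same counts and the same conservation identity, and output
the moves recursively.

\citet{mcmanamon2026}, among others, use the fact that shifting the agents
along a path takes one timestep and carries an empty node from one end to the
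other. We use it in Section~\ref{sec:mapf}.

What we add is the short argument that greedy walks, taken in the right order,
already form an optimal plan, and the derivation of the MAPF bounds by applying
it to the empty nodes.

\section{Lower Bound on the Optimal Plan Length}

Root $T$ at any node $r$. Let $T_v$ be the node set of the subtree rooted at
$v$, and let $p(v)$ be the parent of $v\neq r$. The \emph{demand} of $v$ is
\[
  d(v)=|B\cap T_v|-|A\cap T_v|.
\]
Demands refer to the initial configuration and are never updated. Note that
$d(r)=0$.

\begin{lemma}\label{lem:lower}
Every feasible plan has at least $\sum_{v\in V}|d(v)|$ moves.
\end{lemma}
\begin{proof}
For $v\neq r$, the number of pebbles in $T_v$ must change by $d(v)$. Only a
move between $v$ and $p(v)$ changes this number, and it does so by one.
\end{proof}

We represent these unavoidable moves by \emph{arcs}. For each $v\neq r$, draw
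$d(v)$ copies of the arc $(p(v),v)$ if $d(v)>0$, and $-d(v)$ copies of the arc
$(v,p(v))$ if $d(v)<0$. There are $\sum_v|d(v)|$ arcs in all.

\section{An Optimal Algorithm for UPMT}

\subsection{Algorithm Description}

Algorithm~\ref{alg:release}, \release{}, first arranges the nodes in a list
$L$. It inserts each node after its parent has been inserted, at the front if
arcs come down to it from the parent, and at the back otherwise. Hence
\begin{equation}\label{eq:order}
  \text{every arc points to an earlier node of $L$.}
\end{equation}
It then releases the pebbles in the order of their starting nodes in $L$. A
released pebble follows arbitrary arcs, deleting each one it uses, and stops
when no arc leaves its node. We call this its \emph{walk}. A walk may have no
moves. Figure~\ref{fig:example} gives an example.

\begin{algorithm}[ht]
\caption{$\release(T,A,B)$}\label{alg:release}
\begin{algorithmic}[1]
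\REQUIRE $T$ is a tree and $|A|=|B|$
\ENSURE The output is an optimal plan from $A$ to $B$
\STATE Compute the demands and draw the arcs \label{line:arcs}
\STATE $L\gets(r)$
\FOR{$v\neq r$, parents before children}
  \STATE Put $v$ at the front of $L$ if $d(v)>0$, and at the back otherwise
  \label{line:order}
\ENDFOR
\FOR{$s\in A$, in the order of $L$}
  \STATE $u\gets s$
  \WHILE{some arc $(u,v)$ leaves $u$}
    \STATE Delete one copy of $(u,v)$ and output the move $(u,v)$
    \STATE $u\gets v$
  \ENDWHILE
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[>=stealth,
  plain/.style={draw,circle,minimum size=7mm,inner sep=0pt},
  peb/.style={plain,fill=black!20},
  tar/.style={plain,double,double distance=1.5pt},
  both/.style={tar,fill=black!20}]
  \node[plain] (1) at (0,2.6) {1};
  \node[plain] (2) at (-2,1.4) {2};
  \node[both]  (3) at (2,1.4) {3};
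  \node[peb]   (4) at (-3,0) {4};
  \node[peb]   (5) at (-1,0) {5};
  \node[tar]   (6) at (1,0) {6};
  \node[tar]   (7) at (3,0) {7};
  \draw[->] (4) -- (2);
  \draw[->] (5) -- (2);
  \draw[->] (2) to[bend left=12] (1);
  \draw[->] (2) to[bend right=12] (1);
  \draw[->] (1) to[bend left=12] (3);
  \draw[->] (1) to[bend right=12] (3);
  \draw[->] (3) -- (6);
  \draw[->] (3) -- (7);
\end{tikzpicture}
\caption{Starting nodes are shaded and targets are circled twice. With root $1$
we may take $L=(7,6,3,1,2,4,5)$. The walks $3\to6$, then
$4\to2\to1\to3\to7$, then $5\to2\to1\to3$ form an optimal plan.}
\label{fig:example}
\end{figure}

\subsection{Algorithm Correctness}

At any point of the execution, let $\pebble(u)$ be the number of pebbles on
$u$, which we do not yet assume to be at most one. Let $\inarcs(u)$ and
$\outarcs(u)$ count the remaining arcs that enter and leave $u$. Let
$\target(u)$ be $1$ if $u\in B$ and $0$ otherwise.

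\begin{lemma}\label{lem:invariant}
Initially and after every move, each node $u$ satisfies
\begin{equation}\label{eq:balance}
  \pebble(u)+\inarcs(u)=\target(u)+\outarcs(u).
\end{equation}
\end{lemma}
\begin{proof}
Initially, by the definitions of the arcs and of $d$,
\[
  \inarcs(u)-\outarcs(u)=d(u)-\sum_{v\text{ child of }u}d(v)
  =\target(u)-\pebble(u),
\]
where at the root we use $d(r)=0$. A move $(u,v)$ lowers both $\pebble(u)$ and
$\outarcs(u)$ by one. It raises $\pebble(v)$ by one and lowers $\inarcs(v)$ by
one.
\end{proof}

\begin{lemma}\label{lem:feasible}
Algorithm \release{} outputs a feasible plan.
\end{lemma}
\begin{proof}
Every walk ends, since each move deletes an arc. When a pebble stops at $u$, we
have $\pebble(u)\ge1$ and $\outarcs(u)=0$, so \eqref{eq:balance} gives
\[
  1+\inarcs(u)\le\target(u)\le1.
\]
Thus $u$ is a target, and no remaining arc enters $u$. So every pebble ends on
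a target, and no walk runs into a pebble released before it.

Nor does a walk run into a pebble released after it. By \eqref{eq:order}, the
walk from $s$ enters only nodes that precede $s$ in $L$, while the unreleased
pebbles are on nodes that follow $s$. Hence every move enters an empty node.
\end{proof}

\subsection{Algorithm Optimality}

\begin{theorem}\label{thm:optimal}
Algorithm \release{} outputs an optimal plan, and $\OPT=\sum_{v\in V}|d(v)|$.
\end{theorem}
\begin{proof}
The plan is feasible by Lemma~\ref{lem:feasible}. Each move deletes an arc, so
there are at most $\sum_v|d(v)|$ moves. By Lemma~\ref{lem:lower}, no feasible
plan has fewer.
\end{proof}

\begin{corollary}\label{cor:length}
$\OPT\le k(n-k)$.
\end{corollary}
\begin{proof}
Each of the $k$ walks enters distinct nodes, by \eqref{eq:order}. All of them
are among the $n-k$ nodes that are empty when that walk begins.
\end{proof}

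\subsection{Algorithm Complexity}

\begin{theorem}\label{thm:time}
Algorithm \release{} performs $O(n+\OPT)$ elementary operations on numbers and
references of $O(\log n)$ bits. Its runtime is therefore in
$O(n\log n+\OPT\log n)$.
\end{theorem}
\begin{proof}
One bottom-up pass computes $d$, and one top-down pass builds $L$ and the arcs.
Each node keeps a list of the neighbors to which it has arcs, with a counter
for the number of copies, which is at most $k$. Lines
\ref{line:arcs}--\ref{line:order} and the scan of $L$ thus take $O(n)$
operations. To make a move from $u$, take the first entry in the list of $u$,
decrement its counter, and drop the entry if the counter reaches zero. This
takes $O(1)$ operations for each of the \OPT{} moves.
\end{proof}

Theorems~\ref{thm:optimal} and~\ref{thm:time} together are the main theorem of
\citet{calvi2026}.

\section{Bounded Suboptimal Unlabeled MAPF on Trees}\label{sec:mapf}

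\subsection{Algorithm Description}

Place a \emph{hole} on each of the $n-k$ nodes without an agent, and treat the
holes as pebbles: run $\release(T,V\setminus A,V\setminus B)$. For each move
$(u,v)$ in the walk of the $i$-th hole, output the agent move $(v,u)$ in
timestep $i$, that is, from time $i-1$ to time $i$. Waits are left implicit, as
in \citet{calvi2026}.

\subsection{Algorithm Correctness and Bounds}

\begin{theorem}\label{thm:mapf}
For every instance on a tree, this procedure outputs a feasible MAPF plan with
exactly \OPT{} moves, makespan at most $n-k$ and sum of costs at most $k(n-k)$.
Its runtime is in $O(n\log n+\OPT\log n)$.
\end{theorem}
\begin{proof}
We show by induction that, after $i$ timesteps, the agents occupy exactly the
nodes that have no hole after $i$ walks. This holds for $i=0$. Let the $i$-th
walk be $u_0,u_1,\dots,u_m$. These nodes are distinct by \eqref{eq:order}. By
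Lemma~\ref{lem:feasible}, just before the walk there is a hole on $u_0$ and
none on $u_1,\dots,u_m$. So $u_0$ is empty and $u_1,\dots,u_m$ hold agents. In
timestep $i$, the agent on $u_j$ moves to $u_{j-1}$ for $1\le j\le m$. These
agents cross distinct edges and arrive at distinct nodes, none of which holds a
waiting agent. The empty node passes from $u_0$ to $u_m$, as the hole does,
which completes the induction.

After the $n-k$ walks, the holes are on $V\setminus B$, so the agents are on
$B$. Each of the $k$ agents therefore has cost at most $n-k$. Finally,
complementing $A$ and $B$ negates every demand, so the instance for the holes
has the same value of \OPT{}. Theorems~\ref{thm:optimal} and~\ref{thm:time}
give the number of moves and the runtime.
\end{proof}

Like the plan of \citet{calvi2026}, this plan is not claimed to minimize the
makespan or the sum of costs. Their construction has one further feature, which
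we do not reproduce: each agent does all of its waiting before its first move.

\section{Conclusions}

Optimal pebble motion on a tree comes down to decomposing a flow into paths,
starting downstream. Identity~\eqref{eq:balance} makes each pebble stop on a
target that no later pebble needs, and the order~\eqref{eq:order} keeps it away
from the pebbles that have not started. Applied to the $k$ pebbles, this gives
an optimal sequential plan. Applied to the $n-k$ holes, it gives a synchronous
plan with at most $n-k$ timesteps.

We have not revisited the average-case bound of \citet{calvi2026}, whose proof
needs from the algorithm only the formula in Theorem~\ref{thm:optimal}. We also
note that Lemma~\ref{lem:feasible} uses nothing but \eqref{eq:order} and
\eqref{eq:balance}. It therefore holds on any graph, provided that arcs along
its edges and an order with these two properties are supplied. The tree serves
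to find them in linear time and to certify optimality.

\begin{thebibliography}{9}

\bibitem[Abdul Sater et~al.(2026)]{abdulsater2026}
A.~Abdul Sater, A.~E. Mouawad, and S.~Najem.
An optimal algorithm for finding shortest token sliding sequences on trees.
arXiv:2612.31974, 2026.

\bibitem[C\u{a}linescu et~al.(2008)]{calinescu2008}
G.~C\u{a}linescu, A.~Dumitrescu, and J.~Pach.
Reconfigurations in graphs and grids.
\emph{SIAM Journal on Discrete Mathematics}, 22(1):124--138, 2008.

\bibitem[Calvi et~al.(2026)]{calvi2026}
A.~Calvi, P.~Le~Bodic, S.~McGuire, and E.~Lam.
Optimal unlabeled pebble motion on trees and its application to multi-agent
path finding. arXiv:2603.23503, 2026.

\bibitem[Ford and Fulkerson(1962)]{ford1962}
L.~R. Ford and D.~R. Fulkerson.
\emph{Flows in Networks}. Princeton University Press, 1962.

\bibitem[Le~Bodic and Lam(2024)]{lebodic2024}
P.~Le~Bodic and E.~Lam.
Optimal unlabeled pebble motion on trees.
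In \emph{Proceedings of the International Symposium on Combinatorial Search},
2024.

\bibitem[McManamon and Yu(2026)]{mcmanamon2026}
L.~McManamon and J.~Yu.
Makespan bounds for synchronous pebble motion on graphs.
arXiv:2611.05839, 2026.

\bibitem[Yamanaka et~al.(2018)]{yamanaka2018}
K.~Yamanaka, T.~Horiyama, J.~M. Keil, D.~Kirkpatrick, Y.~Otachi, T.~Saitoh,
R.~Uehara, and Y.~Uno.
Swapping colored tokens on graphs. arXiv:1803.06816, 2018.

\bibitem[Yu(2012)]{yu2012}
J.~Yu.
Shortest path set induced vertex ordering and its application to distributed
distance optimal multi-agent formation path planning. arXiv:1205.0207, 2012.

\bibitem[Yu and LaValle(2012)]{yulavalle2012}
J.~Yu and S.~M. LaValle.
Distance optimal formation control on graphs with a tight convergence time
guarantee. arXiv:1204.3820, 2012.

\end{thebibliography}

\end{document}
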